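\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\title{Sharp Small-Noise Rates for Data-Enabled Continuous-Time Output Feedback LQR with a Minimal Substitute State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the continuous-time linear quadratic regulator when the dynamics are unknown and the state is not measured. For a minimal plant with $n$ states and $m$ inputs, Xie, Ni, Yang and Xu learn the optimal feedback from exact data by iterating on a substitute state of dimension $(m+2)n$. We strengthen their result in two steps. First, given a persistently exciting input and upper bounds on two structural indices, we reduce the dimension to the minimum $n$ and prove robustness to small noise. Second, we charge the controller for the whole trajectory, including all learning, under measurement noise and process disturbances with known $L_2$ bounds $\delta_w$ and $\delta_d$. Let $n\ge2$, and take any stabilizable, observable plant with detectable cost, whose nonzero initial state and inputs together excite all modes. On every sufficiently small ball around this plant, the minimax excess cost has exact order
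\[
\delta_w^{2/(2q+1)}+\delta_d^{2/(2q-1)}
\]
as the noise vanishes. Here $q$ is the observability index plus a controllability index in which the initial state counts as an extra input. The lower bound covers all deterministic causal controllers with a well-posed loop. One explicit controller attains the rate around all these plants at once. It knows the order, the cost weights and the noise bounds, but not $q$.
\end{abstract}

\section{Introduction}

The linear quadratic regulator (LQR) is the basic problem of optimal control. Its classical solution needs a model and a measured state. When neither is available, the controller must extract both from inputs and outputs. In practice those signals are noisy, and the plant accumulates cost while they are collected.

In continuous time, the usual remedy for the missing state is to filter the input and output \cite{Kr,RL,Bo}. Xie, Ni, Yang and Xu \cite{X} show that the filtered vector, augmented by a replica of the observer error, spans a space of dimension $(m+2)n$. They project onto this space and prove that data-enabled policy iteration (PI) and value iteration (VI) converge to the optimal feedback. They assume a controllable plant, exact data and a smooth input that is persistently exciting (PE) of order $2n$. Their gain depends on the initial state of the experiment. They list noisy data, the remaining redundancy of the substitute state, and piecewise constant excitation as open questions.

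Later work treats other filters and lowers the dimension. Li et al.\ \cite{Li} run VI on Kreisselmeier's filter. Chen et al.\ \cite{C1,C2} reach dimension $(m+1)n$ with an asymptotically exact parameterization. In \cite{C2} they also allow stabilizable plants, and show that the cost gap, counted from the time the controller is switched on, decays exponentially with that time. These papers assume exact data and do not bound the cost of collecting it. Noisy continuous-time input-output data are treated in \cite{Bo2,Wa}, for stabilization. The cost of learning is the subject of the regret literature, where the usual asymptotic parameter is the horizon \cite{SF,Liu,ZLZ}. Agnostic control of a scalar system is studied in \cite{CEFR}, and \cite{Ts} relates the difficulty of discrete-time learning to the controllability index.

This leaves three questions, which Sections \ref{s3}, \ref{s4} and \ref{s5} answer in turn.
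\begin{itemize}
\item Can the filter of \cite{X} give a substitute state with no redundancy, in a way that tolerates noise?
\item How close to the optimal cost can a controller come if it learns on the trajectory that it regulates?
\item Can any other controller do better?
\end{itemize}

Our contributions are as follows. All of them are proved under Assumption \ref{as}, which is weaker than the assumption of \cite{X}.
\begin{itemize}
\item Theorem \ref{t1} gives a substitute state of the minimal dimension $n$. It needs upper bounds on the indices $\ell$ and $\kappa$ of Section \ref{s23}, but not the order. When the observability index $\ell$ is known, PE of order $n+\ell$ suffices, and the input may be discontinuous. Exact data give the exact optimal feedback. Small noise of size $\delta$ gives a feedback whose squared $L_2$ deviation from the optimal law is $O(\delta^2)$.
\item Theorem \ref{t2} concerns a single trajectory, with no prior data and no initial stabilizing gain. For known $n\ge2$ and small known noise bounds, one controller has total excess cost $O(\delta_w^{2/(2q+1)}+\delta_d^{2/(2q-1)})$, where $q=\ell+\kappa$. The controller adapts to the unknown $q$.
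\item Theorem \ref{t3}, the main result, shows that this rate is locally minimax at \emph{every} plant with nonzero initial state, including those with nongeneric indices.
\end{itemize}

Several tools are borrowed. The filter is that of \cite{X}. The projection is Ho--Kalman realization \cite{HK}, whose perturbation and thresholding are studied in \cite{OO,ZJP}, and sums of indices are familiar from partial realization \cite{Te}. Theorem \ref{t1} combines these tools with the excitation argument of \cite{RCW} and the quadratic loss of certainty equivalence \cite{MTR}. Doubling windows with decreasing exploration are standard \cite{SF}, short piecewise constant probes appear in \cite{OIT}, and the lower bound is a two-point argument. To our knowledge, the rate, the controller that adapts to $q$, and the construction of two hard plants near every given plant are new.

\textbf{Notation.} $X^\dagger$ is the pseudo-inverse and $\sigma_n(X)$ is the $n$-th largest singular value, taken as zero if there are fewer than $n$. We write $\|v\|_R^2=v^\top Rv$. The notations $a\lesssim b$ and $a=O(b)$ mean $\|a\|\le cb$. The constant may depend on the set of plants under discussion, the weights and the fixed design parameters. It never depends on the noise, the noise bounds or the index of a window.

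\section{Problem Formulation and Preliminaries}

\subsection{Problem Formulation}
Consider
\begin{equation}\label{sys}
\dot x_t=Ax_t+Bu_t+d_t,\qquad y_t=Cx_t+w_t,\qquad
\|w\|_{L_2(0,\infty)}\le\delta_w,\quad\|d\|_{L_2(0,\infty)}\le\delta_d,
\end{equation}
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. Put $\delta=\delta_w+\delta_d$ and assume $\delta\le1$. For known weights $Q\succeq0$, $Q\ne0$, and $R\succ0$, the cost is
\[
J=\int_0^\infty\big(\|Cx_t\|_Q^2+\|u_t\|_R^2\big)\,dt .
\]
A \emph{plant} is a quadruple $\theta=(A,B,C,x_0)$. All four entries are unknown.

\begin{assumption}\label{as}
$(A,B)$ is stabilizable, $(A,C)$ is observable, $(A,Q^{1/2}C)$ is detectable, and $(A,[x_0,B])$ is controllable.
\end{assumption}

The plants of order $n$ that satisfy Assumption \ref{as} form an open set $\mathcal P_n$. A \emph{controller} $\pi$ for $\Theta\subset\mathcal P_n$ is a deterministic causal map from $y$ to $u$, both locally square integrable. We require that, for each plant in $\Theta$ and each noise, the loop have exactly one solution on every interval $[0,t]$. The map may be nonlinear and time-varying, and may depend on $\Theta$, $\delta_w$ and $\delta_d$. With $P^*$ as in Section \ref{s22}, its excess cost is
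\[
\mathcal E(\pi,\theta)=\sup_{w,d}J-x_0^\top P^*x_0 .
\]

\begin{problem}
Find the order of $\inf_\pi\sup_{\theta\in\Theta}\mathcal E(\pi,\theta)$ as $\delta\to0$, where $\Theta$ is a small ball, and construct a controller that attains it.
\end{problem}

\subsection{Model-Based LQR}\label{s22}
We use the following standard facts \cite{LR}. If $(A,B)$ is stabilizable and $(A,Q^{1/2}C)$ is detectable, then
\[
A^\top P+PA+C^\top QC-PBR^{-1}B^\top P=0
\]
has a unique stabilizing solution $P^*$. The noise-free optimal cost is $x_0^\top P^*x_0$, attained by $u=-K^*x$ with $K^*=R^{-1}B^\top P^*$. By the implicit function theorem, $P^*$ is real analytic in $(A,B,C)$ on this open set. Completing the square gives
\begin{equation}\label{sq}
\int_0^t\big(\|Cx\|_Q^2+\|u\|_R^2\big)+x_t^\top P^*x_t
=x_0^\top P^*x_0+\int_0^t\|u+K^*x\|_R^2+2\int_0^tx^\top P^*d .
\end{equation}

Let $\mathcal O_i=[C^\top,\dots,(CA^{i-1})^\top]^\top$. For an observable pair we use the observer gain $L^*=\Pi C^\top$, where $\Pi$ is the stabilizing solution of
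\[
A\Pi+\Pi A^\top+(\mathcal O_n^\top\mathcal O_n)^{-1}-\Pi C^\top C\Pi=0 .
\]
It is also analytic in the data. Under a change of state $x\mapsto Tx$, the two gains become $K^*T^{-1}$ and $TL^*$.

\subsection{Data Characteristics}\label{s23}
For a quadruple $\theta$ of any order, define
\[
g_0=[x_0,\,0_{n\times m}],\qquad g_j=[A^jx_0,\,A^{j-1}B]\ \ (j\ge1),\qquad
\mathcal G_j=[g_0,\dots,g_j],\qquad M_j(\theta)=Cg_j .
\]
The blocks $M_j$ are the derivatives at $t=0$ of the free response and the step response. Put
\[
\Delta_k(\theta,\theta')=\max_{0\le j\le k}\|M_j(\theta)-M_j(\theta')\| .
\]
We write $y^u_\theta$ for the noise-free output under the input $u$.

\begin{definition}
For $\theta\in\mathcal P_n$, let
\[
\ell=\min\{i:\rank\mathcal O_i=n\},\qquad\kappa=\min\{j:\rank\mathcal G_j=n\},\qquad q=\ell+\kappa,
\]
and define the rate
\begin{equation}\label{rate}
h_*=\delta_w^{2/(2q+1)}+\delta_d^{2/(2q-1)} .
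\end{equation}
\end{definition}

Both indices are at most $n$. If $n\ge2$, then $\kappa\ge1$, so $q\ge2$ and $\delta\le h_*$.

\begin{definition}
An input $u\in L_2(0,\tau)$ is PE of order $k$ if no nonzero polynomial row vector $\nu$ of degree less than $k$ satisfies $\nu(\frac d{dt})u=0$ on $(0,\tau)$ in the sense of distributions.
\end{definition}

For smooth inputs this is the definition used in \cite{RCW,X}. Our probing signal is the staircase $\omega:[0,1]\to\mathbb R^m$ with $\omega_i(s)=1$ for $s\ge s_i:=i/(m+1)$ and $\omega_i(s)=0$ otherwise. It is PE of every order, because the derivative of $\nu(\frac d{ds})\omega$ is a combination of derivatives of Dirac masses at distinct points, with the coefficients of $\nu$ as weights.

\section{A Minimal Substitute State and Equivalent LQR Problem}\label{s3}

We first fit a redundant system to the data, without making any rank decision. We then remove the redundancy by a projection.

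\subsection{The Fitted Isosystem}
Fix a monic Hurwitz polynomial $\Lambda$ of degree $N$. Let $(A_s,b_s)$ be its companion pair, so that $(sI-A_s)^{-1}b_s=[1,s,\dots,s^{N-1}]^\top/\Lambda(s)$. As in \cite{X}, pass each component of $u$ and $y$ through this pair from rest, and append the signal $e^{A_st}b_s$. The stacked vector $\eta_t\in\mathbb R^{(m+p+1)N}$ obeys
\begin{equation}\label{fil}
\dot\eta_t=\mathcal A_s\eta_t+\mathcal B^uu_t+\mathcal B^yy_t,
\end{equation}
where the matrices and $\eta_0$ are known. On a window $[0,h]$, put
\begin{equation}\label{ridge}
\varepsilon(h)=\delta_w+h\delta_d,\qquad
\hat H=\Big(\int_0^hy\eta^\top\Big)\Big(\int_0^h\eta\eta^\top+\varepsilon(h)^2I\Big)^\dagger .
\end{equation}
Thus $\hat H$ minimizes $\|y-H\eta\|_{L_2(0,h)}^2+\varepsilon(h)^2\|H\|_F^2$. If $\varepsilon(h)=0$, it is the minimizer of least Frobenius norm. The \emph{fitted isosystem} is
\[
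\hat\theta=(\mathcal A,\mathcal B^u,\hat H,\eta_0),\qquad\mathcal A=\mathcal A_s+\mathcal B^y\hat H .
\]

\begin{lemma}\label{l1}
Let $\theta$ range over a compact subset of $\mathcal P_n$ on which $\ell\le N$, and let $h$ be bounded. Then, uniformly in $u\in L_2(0,h)$,
\[
\|\hat H\|\lesssim1,\qquad\|y-\hat H\eta\|_{L_2(0,h)}\lesssim\varepsilon(h),\qquad
\|y^u_{\hat\theta}-y^u_\theta\|_{L_2(0,h)}\lesssim\varepsilon(h).
\]
\end{lemma}

\begin{proof}
Denote Laplace transforms by tildes. Matrices $H$ correspond bijectively to triples of polynomial matrices $(\alpha,\beta,\gamma)$ through
\[
\Lambda(\tilde y-H\tilde\eta)=\alpha\tilde y-\beta\tilde u-\gamma .
\]
Here $\alpha(s)=\sum_{i\le N}\alpha_is^i$ with $\alpha_N=I_p$, and $\beta,\gamma$ have degree less than $N$. Polynomial division gives
\[
\alpha(s)C=\Xi(s)(sI-A)+\alpha_C,\qquad\deg\Xi<N,\qquad\alpha_C=\textstyle\sum_i\alpha_iCA^i .
\]
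Since $(sI-A)\tilde x=x_0+B\tilde u+\tilde d$, we obtain
\begin{equation}\label{key}
\Lambda(\tilde y-H\tilde\eta)=\alpha_C\tilde x+(\Xi B-\beta)\tilde u+(\Xi x_0-\gamma)+\Xi\tilde d+\alpha\tilde w .
\end{equation}
Choose $[\alpha_0,\dots,\alpha_{N-1}]=-CA^N\mathcal O_N^\dagger$, so that $\alpha_C=0$, and choose $\beta=\Xi B$ and $\gamma=\Xi x_0$. The corresponding matrix $H^*$ is continuous in $\theta$, hence bounded.

The filter $\alpha/\Lambda$ is proper and $\Xi/\Lambda$ is strictly proper. Convolution with a bounded kernel has norm $O(h)$ on $L_2(0,h)$. Hence $\|y-H^*\eta\|_{L_2(0,h)}\lesssim\varepsilon(h)$. Comparing $\hat H$ with $H^*$ in the minimization gives the first two bounds.

Finally, let $r=y-\hat H\eta$. Then $\dot\eta=\mathcal A\eta+\mathcal B^uu+\mathcal B^yr$ and $y=\hat H\eta+r$. Since $\hat H$ is bounded, $y-y^u_{\hat\theta}$ is $O(\varepsilon(h))$ in $L_2(0,h)$. By \eqref{sys}, so is $y-y^u_\theta$.
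\end{proof}

\begin{lemma}\label{l2}
Let $\theta\in\mathcal P_n$, let there be no noise, and let $u$ be PE of order $n+N$ on $(0,\tau)$. If $y=H\eta$ on $(0,\tau)$, then $y=H\eta$ for every input and all $t\ge0$. Consequently $(\mathcal A_s+\mathcal B^yH,\mathcal B^u,H,\eta_0)$ has the same blocks $M_j$ as $\theta$ for all $j$.
\end{lemma}

\begin{proof}
By \eqref{key}, $\alpha_Cx+(\Xi B-\beta)(\frac d{dt})u=0$ on $(0,\tau)$. Let $\mu$ and $\nu$ be corresponding rows of $\alpha_C$ and $\Xi B-\beta$. Apply the characteristic polynomial $\chi$ of $A$, evaluated at $\frac d{dt}$. It follows that $\mu\,\mathrm{adj}(sI-A)B+\chi(s)\nu(s)$ annihilates $u$. This row has degree less than $n+N$, so it is zero. That is,
\[
\mu(sI-A)^{-1}B+\nu(s)=0 .
\]
The polynomial and strictly proper parts vanish separately, so $\nu=0$ and $\mu e^{At}B=0$. Then $0=\mu x_t=\mu e^{At}x_0$ on $(0,\tau)$. Controllability of $(A,[x_0,B])$ gives $\mu=0$.

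By \eqref{key}, $y-H\eta$ is now the inverse transform of $(\Xi x_0-\gamma)/\Lambda$, whatever the input. This function is analytic and vanishes on $(0,\tau)$, so it vanishes identically. Substituting $y=H\eta$ in \eqref{fil} proves the last claim.
\end{proof}

\subsection{Projection and Equivalent LQR Problem}
Fix $i\ge1$ and $j\ge0$, and let $\sigma_{ij}=\sigma_n\big(\mathcal O_i(\hat\theta)\mathcal G_j(\hat\theta)\big)$. If $\sigma_{ij}>0$, let $U$ and $V$ contain the $n$ leading left and right singular vectors of this product. Define
\begin{equation}\label{proj}
F_1=U^\top\mathcal O_i(\hat\theta),\quad Z=\mathcal G_j(\hat\theta)V,\quad
\Phi_0=F_1Z,\quad\Phi_1=F_1\mathcal AZ,\quad Y_0=\hat HZ .
\end{equation}
The matrix $\Phi_0$ is $n\times n$ and invertible. The \emph{reduced model} is
\[
A_F=\Phi_1\Phi_0^{-1},\qquad B_F=F_1\mathcal B^u,\qquad C_F=Y_0\Phi_0^{-1},\qquad\phi_0=F_1\eta_0 .
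\]
Let $K_F$ and $L_F$ be its gains from Section \ref{s22}, when they exist. Its observer starts from $\phi_0$ at the beginning of the window:
\begin{equation}\label{obs}
\dot\phi_t=A_F\phi_t+B_Fu_t+L_F(y_t-C_F\phi_t).
\end{equation}

The next lemma assumes no relation between $(i,j)$ and $(\ell,\kappa)$. The computed number $\sigma_{ij}$ certifies the model, which will let the controller adapt to the indices.

\begin{lemma}\label{l3}
Let $\theta$ range over a compact subset of $\mathcal P_n$. There is $c>0$ with the following property. Suppose that $\sigma_{ij}>0$ and
\[
\Delta_{i+j}(\hat\theta,\theta)\le\rho\min\{1,\sigma_{ij}\}^2,\qquad0\le\rho\le c .
\]
\begin{itemize}
\item[\textup{(a)}] The matrix $T=U^\top\mathcal O_i(\theta)$ is invertible, the gains exist, and
\[
(T^{-1}A_FT,\ T^{-1}B_F,\ C_FT,\ T^{-1}\phi_0,\ K_FT,\ T^{-1}L_F)=(A,B,C,x_0,K^*,L^*)+O(\rho).
\]
\item[\textup{(b)}] Suppose that $t_1$ and $\|u\|_{L_2(0,t_1)}$ are bounded by a given constant. Then $\|K_F\phi_t-K^*x_t\|\lesssim\rho+\delta$ on $[0,t_1]$. If $u=-K_F\phi$ from $t_1$ on, then $x_t\to0$, $\|x\|_{L_2(0,\infty)}\lesssim1$ and
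\[
\int_{t_1}^\infty\|u+K^*x\|_R^2\lesssim\rho^2+\delta^2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Put $\varsigma=\min\{1,\sigma_{ij}\}$ and $W=\mathcal G_j(\theta)V$. Every entry of $\mathcal O_i\mathcal G_j$, $\mathcal O_iA\mathcal G_j$, $C\mathcal G_j$, $\mathcal O_iB$ and $\mathcal O_ix_0$ is zero or an entry of one of $M_0,\dots,M_{i+j}$. Therefore
\[
(\Phi_0,\Phi_1,Y_0,B_F,\phi_0)=(TW,\,TAW,\,CW,\,TB,\,Tx_0)+O(\rho\varsigma^2).
\]
Since $\sigma_n(\Phi_0)\ge\varsigma$, for small $c$ we have $\sigma_n(TW)\ge\varsigma/2$. The square matrices $T$ and $W$ are bounded, so $\|T^{-1}\|+\|W^{-1}\|\lesssim1/\varsigma$. It follows that
\[
T^{-1}\Phi_0=(I+O(\rho))W,\qquad T^{-1}\Phi_1=(A+O(\rho))W,\qquad Y_0=(C+O(\rho))W .
\]
These estimates give the first four components. The last two follow from the analyticity of the gains and their behavior under a change of state.

(b) Write $(\hat A,\hat B,\hat C,\hat K,\hat L)$ for the transformed matrices in (a), and let $e=x-T^{-1}\phi$. Then $e_0=O(\rho)$ and
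\begin{equation}\label{err}
\dot e=(\hat A-\hat L\hat C)e+\big[A-\hat A-\hat L(C-\hat C)\big]x+(B-\hat B)u+d-\hat Lw .
\end{equation}
On $[0,t_1]$ the state is bounded, so $e_t=O(\rho+\delta)$. The first claim follows from $K_F\phi-K^*x=(\hat K-K^*)x-\hat Ke$.

After $t_1$, the pair $(x,e)$ is driven by $(d,w)$, and its system matrix is
\[
\begin{bmatrix}A-BK^*&BK^*\\0&A-L^*C\end{bmatrix}+O(\rho).
\]
By compactness it is uniformly exponentially stable for small $c$. Hence $(x,e)$ tends to zero, and $x$, $e$ and $u$ have bounded $L_2$ norms. The matrix $\hat A-\hat L\hat C$ is also uniformly exponentially stable, so \eqref{err} gives $\|e\|_{L_2(t_1,\infty)}\lesssim\rho+\delta$. Finally, $u+K^*x=(K^*-\hat K)x+\hat Ke$.
\end{proof}

\begin{theorem}[Minimal substitute state]\label{t1}
Let $\theta\in\mathcal P_n$, $N\ge\ell$ and $j\ge\kappa$. Apply a fixed input that is PE of order $n+N$ on $(0,\tau)$, and compute \eqref{ridge} with $h=\tau$. For all sufficiently small $\delta\ge0$, exactly $n$ singular values of $\mathcal O_N(\hat\theta)\mathcal G_j(\hat\theta)$ exceed $\sqrt\delta$. With $i=N$ in \eqref{proj}, the following hold.
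\begin{itemize}
\item[\textup{(a)}] If $\delta=0$, there is an invertible $T$ such that $(A_F,B_F,C_F)=(TAT^{-1},TB,CT^{-1})$ and
\[
F_1\eta_t=Tx_t,\qquad K_FF_1\eta_t=K^*x_t\qquad(t\ge0),
\]
whatever input follows $\tau$. No signal of dimension below $n$ determines $x_t$ through a constant matrix for all inputs.
\item[\textup{(b)}] If $\delta>0$, the errors in Lemma \ref{l3}(a) are $O(\delta)$. The feedback $u=-K_F\phi$, applied from $\tau$ on, gives $x_t\to0$ and $\int_\tau^\infty\|u+K^*x\|_R^2\lesssim\delta^2$.
\end{itemize}
The constants, and the admissible range of $\delta$, depend on the plant and the experiment.
\end{theorem}

\begin{proof}
Let $(y^\circ,\eta^\circ)$ be the noise-free signals under the same input. They differ from $(y,\eta)$ by $O(\delta)$ in $L_2(0,\tau)$. Lemma \ref{l1} therefore gives $\|y^\circ-\hat H\eta^\circ\|_{L_2}\lesssim\delta$.

The linear map $H\mapsto H\eta^\circ$ has a finite-dimensional domain, so it has a bounded right inverse on its range. That range contains $y^\circ=H^*\eta^\circ$. Hence some $H^\circ=\hat H+O(\delta)$ satisfies $y^\circ=H^\circ\eta^\circ$. By Lemma \ref{l2}, $H^\circ$ reproduces all the blocks $M_k(\theta)$. These blocks are polynomial in $H$, and $\hat H$ is bounded, so $\Delta_{N+j}(\hat\theta,\theta)\lesssim\delta$.

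The product $\mathcal O_N(\theta)\mathcal G_j(\theta)$ has rank exactly $n$. Weyl's inequality gives the claim about singular values, and shows that $\sigma_{Nj}$ is bounded below. Lemma \ref{l3} then applies with $\rho\lesssim\delta$. This proves (b) and the matrix identities in (a).

If $\delta=0$, Lemma \ref{l2} shows that $\eta_t$ is the state of $\hat\theta$ and that all blocks of $\hat\theta$ and $\theta$ agree. Expanding the variation-of-constants formula in powers of $\mathcal A$ gives $\hat H\mathcal A^k\eta_t=CA^kx_t$ for all $k$. Thus $F_1\eta_t=U^\top\mathcal O_N(\theta)x_t=Tx_t$.

For minimality, a row vector that annihilates $x_t$ for all times and inputs annihilates every $g_k$, and is therefore zero.
\end{proof}

\begin{remark}
With $N=j=n$ and $\delta=0$, Theorem \ref{t1} applies to every plant and input allowed in \cite{X}. In that case the integrals in \eqref{ridge} may be replaced by sums over any samples of $\eta$ that span the same space as the signal, as in \cite{X}. Indeed, $y=H^*\eta$, so a matrix that fits those samples fits the whole window.
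\end{remark}

\section{Value-Based Iteration Along a Single Trajectory}\label{s4}

\subsection{Policy and Value Iteration}
The matrices \eqref{proj} can be inserted into the iterations of \cite{X}, with the input data matrix set to zero. The PI step becomes
\begin{gather*}
(\Phi_1-B_FK^k\Phi_0)^\top\Sigma^k\Phi_0+\Phi_0^\top\Sigma^k(\Phi_1-B_FK^k\Phi_0)+Y_0^\top QY_0+\Phi_0^\top(K^k)^\top RK^k\Phi_0=0,\\
K^{k+1}=R^{-1}B_F^\top\Sigma^k .
\end{gather*}
The VI increment is $\Omega^k-\Sigma^kB_FR^{-1}B_F^\top\Sigma^k$, where
\[
\Phi_0^\top\Omega^k\Phi_0=\Phi_1^\top\Sigma^k\Phi_0+\Phi_0^\top\Sigma^k\Phi_1+Y_0^\top QY_0 .
\]
The unknown cost matrices are now $n\times n$.

\begin{proposition}
Under the hypotheses of Lemma \ref{l3}, PI converges to $K_F$ from any $K^0$ that stabilizes $(A_F,B_F)$. If $(A_F,Q^{1/2}C_F)$ is observable, VI with the step sizes and resets of \cite{BJ} yields the same gain in the limit, from any $\Sigma^0\succ0$.
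\end{proposition}

\begin{proof}
Substitute $\Phi_1=A_F\Phi_0$ and $Y_0=C_F\Phi_0$, and cancel the invertible $\Phi_0$. What remains is Kleinman's iteration, or the iteration of Bian and Jiang, for $(A_F,B_F,C_F)$. The former converges from a stabilizing gain under detectability \cite{Kl,LR}. The latter converges from a positive definite matrix under stabilizability and observability \cite[Theorem 3.3]{BJ}.
\end{proof}

\subsection{Information in a Short Window}
From now on $n\ge2$ is known and $N=n$. To keep the cost of learning small, the experiment must shrink with the noise. The constants of Theorem \ref{t1} then blow up, and the next lemma quantifies this.

\begin{lemma}\label{l4}
Let $\theta$ range over a compact subset of $\mathcal P_n$. Apply $u_t=\bar u+a\,\omega(t/h)$ on $[0,h]$, where $\bar u\in\mathbb R^m$, $0<a\le1$ and $0<h\le\delta^{1/(8n)}$. Then, for $0\le k\le2n$,
\[
\Delta_k(\hat\theta,\theta)\lesssim\frac{(1+\|\bar u\|)^2\,\varepsilon(h)}{a\,h^{k+1/2}} .
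\]
\end{lemma}

\begin{proof}
Write $M_j(\hat\theta)-M_j(\theta)=[v_j,V_j]$, where $v_j$ is the first column and $V_0=0$. Let $V_{j,i}$ be column $i$ of $V_j$. For $s\in[0,1]$,
\[
(y^u_{\hat\theta}-y^u_\theta)(hs)=\sum_{j\ge0}\frac{h^j}{j!}\Big[(v_j+V_j\bar u)s^j+a\sum_{i=1}^mV_{j,i}(s-s_i)_+^j\Big].
\]
By Lemma \ref{l1}, the left side is $O(h^{-1/2}\varepsilon(h))$ in $L_2(0,1)$, and $\hat\theta$ is bounded. The terms with $j>8n$ therefore sum to $O((1+\|\bar u\|)h^{8n+1})$. Moreover,
\[
h^{8n+1}\le h\delta\le\varepsilon(h)\le h^{-1/2}\varepsilon(h).
\]

The functions $s^j$ $(0\le j\le8n)$ and $(s-s_i)_+^j$ $(1\le j\le8n$, $1\le i\le m)$ are linearly independent. This is seen by restricting successively to $[0,s_1]$, $[s_1,s_2]$, and so on. Equivalence of norms on their span gives
\[
h^j\big(\|v_j+V_j\bar u\|+a\|V_j\|\big)\lesssim(1+\|\bar u\|)h^{-1/2}\varepsilon(h),\qquad j\le8n .
\]
This bounds $V_j$. The triangle inequality then bounds $v_j$.
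\end{proof}

\subsection{The Learning Controller}
Algorithm \ref{alg} works on windows of doubling length. It gives each reduced model a score that bounds its error up to a constant, and it probes with an amplitude equal to the best score so far.

\begin{algorithm}[ht]
\caption{Single-Trajectory Learning Controller}\label{alg}
\textbf{Initialization:} Given $n$ and the noise bounds, with $\delta>0$, set $h_k=2^k\delta$, $t_k=h_k-\delta$, $a_0=1$ and $\bar u_0=0$. No model is stored.

\textbf{For} $k=0,1,2,\dots$
\begin{enumerate}
\item[(i)] On $[t_k,t_{k+1})$ apply $u_t=\bar u_k+a_k\,\omega((t-t_k)/h_k)$. Restart the filter \eqref{fil} at $t_k$, and compute $\hat\theta$ from this window.
\item[(ii)] For $1\le i\le n$ and $0\le j\le n$, compute the score
\[
\varrho_{ij}=\frac{(1+\|\bar u_k\|)^2\,\varepsilon(h_k)}{a_k\,h_k^{i+j+1/2}\min\{1,\sigma_{ij}\}^2}\qquad(\varrho_{ij}=\infty\text{ if }\sigma_{ij}=0).
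\]
Set $a_{k+1}=\min\{a_k,\min_{i,j}\varrho_{ij}\}$. If $a_{k+1}<a_k$, replace the stored model by the reduced model of a minimizing pair, and run its observer \eqref{obs} from $t_k$ on the recorded data.
\item[(iii)] If $a_{k+1}^2\le h_k^3$, stop learning and apply $u=-K_F\phi$ from $t_{k+1}$ on.
\item[(iv)] Otherwise set $\bar u_{k+1}=-K_F\phi_{t_{k+1}}$ if its norm is at most $1/a_{k+1}$, and set $\bar u_{k+1}=0$ if not.
\end{enumerate}
If no model is stored or its gains do not exist, $K_F\phi$ is read as zero. Ties are broken by a fixed rule.
\end{algorithm}

The input is open-loop on each window, and is generated by a strictly proper linear feedback afterwards. Learning stops at the latest when $h_k\ge1$. Hence the algorithm defines a controller, which we call $\hat\pi$.

\begin{theorem}[Upper bound]\label{t2}
Let $n\ge2$ and $\theta^\circ\in\mathcal P_n$, and define $h_*$ by \eqref{rate} with $q=q(\theta^\circ)$. For every sufficiently small closed ball $\Theta$ centered at $\theta^\circ$ and all sufficiently small $\delta>0$,
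\[
\sup_{\theta\in\Theta}\mathcal E(\hat\pi,\theta)\lesssim h_* .
\]
\end{theorem}

\begin{proof}
Let $\ell,\kappa$ be the indices of $\theta^\circ$. Take $\Theta$ so small that the closed ball $\Theta'$ of twice the radius lies in $\mathcal P_n$ and $\sigma_n(\mathcal O_\ell\mathcal G_\kappa)\ge\varsigma_0>0$ on $\Theta'$. Fix $\theta\in\Theta$ and the noise. Call an executed window \emph{early} if $h_k\le\delta^{1/(8n)}$. Early windows end before time $2\delta^{1/(8n)}$, which tends to zero with $\delta$.

\emph{Step 1: the scores are valid.} Suppose that window $k$ is early and $\|u\|_{L_2(0,t_{k+1})}\le1$. For small $\delta$, we then have $(A,B,C,x_t)\in\Theta'$ for all $t\le t_{k+1}$. Apply Lemma \ref{l4} on each window up to $k$, with the state at the start of that window as the initial state. Every pair with a finite score satisfies
\[
\Delta_{i+j}\lesssim\varrho_{ij}\min\{1,\sigma_{ij}\}^2,
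\]
with a constant that does not depend on the $\bar u$'s or the amplitudes.

If $a_{k+1}<1$, a model with score $a_{k+1}$ is stored. By Lemma \ref{l3}, there is therefore a constant $c_1\in(0,1)$ such that
\[
a_{k+1}\le c_1\quad\Longrightarrow\quad\|K_F\phi_{t_{k+1}}-K^*x_{t_{k+1}}\|\lesssim a_{k+1}+\delta .
\]
In that case $K_F\phi_{t_{k+1}}$ is bounded. After decreasing $c_1$, its norm is at most $1/c_1\le1/a_{k+1}$, so it passes the test in (iv). If instead $a_{k+1}>c_1$, the test itself ensures $\|\bar u_{k+1}\|\le1/c_1$.

Thus $\|u_t\|\le1/c_1+\sqrt m$ through window $k+1$, if that window is executed. If it is also early, then $\|u\|_{L_2(0,t_{k+2})}\le1$ for small $\delta$. By induction, starting from $\bar u_0=0$, every early window satisfies
\begin{equation}\label{step1}
\|\bar u_k\|\le1/c_1,\qquad\|\bar u_k+K^*x_{t_k}\|\lesssim a_k+\delta .
\end{equation}
When $a_k>c_1$, the second bound holds simply because its left side is bounded.

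\emph{Step 2: the amplitudes decay.} For an early window put $\vartheta_k=\varepsilon(h_k)/h_k^{q+1/2}$. By Lemma \ref{l4} and \eqref{step1}, the fitted product $\mathcal O_\ell\mathcal G_\kappa$ is within $c_2\vartheta_k/a_k$ of the true one, for a constant $c_2$. There are two cases.
\begin{itemize}
\item If $c_2\vartheta_k/a_k\le\varsigma_0/2$, then $\sigma_{\ell\kappa}\ge\varsigma_0/2$. Hence $a_{k+1}^2\le a_k\varrho_{\ell\kappa}\lesssim\vartheta_k$.
\item Otherwise $a_k\lesssim\vartheta_k$, and $a_{k+1}^2\le a_k\lesssim\vartheta_k$.
\end{itemize}
We have $\delta_w\le h_*^{q+1/2}$, $\delta_d\le h_*^{q-1/2}$ and $q\ge2$. So $\vartheta_k\le2(h_*/h_k)^{3/2}$ whenever $h_k\ge h_*$. Since also $a_{k+1}\le1$,
\begin{equation}\label{step2}
a_{k+1}^2\lesssim\min\{1,(h_*/h_k)^{3/2}\}.
\end{equation}

\emph{Step 3: learning stops early.} If learning continues after an early window $k$, then $h_k^3<a_{k+1}^2\lesssim(h_*/h_k)^{3/2}$. This gives $h_{k+1}^3\lesssim h_*$. Since $q\le2n$,
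\[
h_*^{1/3}\lesssim\delta^{2/(12n+3)}=o(\delta^{1/(8n)}).
\]
So window $k+1$ is early for small $\delta$. Window $0$ is early and $h_0=\delta\le h_*$. Hence all executed windows are early and satisfy $h_k^3\lesssim h_*$. At the last one, $\bar k$, the stopping rule gives $a_{\bar k+1}^2\lesssim h_*$. In particular $a_{\bar k+1}\le c_1$ for small $\delta$.

\emph{Step 4: the cost.} On window $k$ we have $\|x_t-x_{t_k}\|\lesssim h_k+\delta\le2h_k$. By \eqref{step1}, $\|u_t+K^*x_t\|\lesssim a_k+h_k$ there. The lengths are geometric, so \eqref{step2} and Step 3 give
\[
\int_0^{t_{\bar k+1}}\|u+K^*x\|_R^2\lesssim\sum_{k\le\bar k}h_k\min\{1,(h_*/h_k)^{3/2}\}+\sum_{k\le\bar k}h_k^3\lesssim h_* .
\]
By Lemma \ref{l3}(b), the integral over the remaining time is $O(a_{\bar k+1}^2+\delta^2)=O(h_*)$. The same lemma gives $x_t\to0$ and $\int_0^\infty|x^\top P^*d|\lesssim\delta_d\le h_*$. Let $t\to\infty$ in \eqref{sq}.
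\end{proof}

\section{Optimality of the Rate}\label{s5}

The lower bound needs two plants whose responses agree to high order at $t=0$, but whose optimal inputs differ at $t=0$. A rank-one perturbation gives the first property. The second is obtained from transformations that preserve the first.

\begin{lemma}\label{l5}
Let $n\ge2$, let $\theta^\circ\in\mathcal P_n$ have nonzero initial state, and let $q=q(\theta^\circ)$. Every neighborhood of $\theta^\circ$ contains two plants $\theta,\theta'$ that differ only in the matrix $A$ and satisfy
\[
\Delta_{q-1}(\theta,\theta')=0,\qquad K^*(\theta)x_0\ne K^*(\theta')x_0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: agreement to order $q-1$.} Write $\theta^\circ=(A,B,C,x_0)$. By minimality of $\ell$ and $\kappa$, there are nonzero vectors $v,\xi$ with $CA^iv=0$ for $i\le\ell-2$ and $\xi^\top g_j=0$ for $j\le\kappa-1$. The full rank of $\mathcal O_\ell$ and $\mathcal G_\kappa$ gives $CA^{\ell-1}v\ne0$ and $\xi^\top g_\kappa\ne0$.

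Put $A'=A+\zeta v\xi^\top$ with $\zeta\ne0$ small, and use primes for the objects built from $(A',B,C,x_0)$. The differences $E_j=g_j'-g_j$ satisfy $E_0=0$ and $E_{j+1}=AE_j+\zeta v\xi^\top g_j'$. Hence $E_j=0$ for $j\le\kappa$, and
\[
E_{\kappa+1+i}=\zeta\sum_{k=0}^iA^{i-k}v\,\xi^\top g'_{\kappa+k}.
\]
Therefore $CE_j=0$ for $j\le q-1$, while $CE_q=\zeta CA^{\ell-1}v\,\xi^\top g_\kappa\ne0$. In terms of $f(t)=Ce^{At}x_0$ and $G(t)=Ce^{At}B$, this says that
\begin{equation}\label{agree}
f-f'=O(t^q),\qquad G-G'=O(t^{q-1}),\qquad(f,G)\ne(f',G').
\end{equation}

\emph{Step 2: transformations.} For $\psi=(\lambda,b,z,\Gamma)\in\mathbb R\times\mathbb R\times\mathbb R^m\times\mathbb R^{p\times p}$, define
\[
\theta_\psi=(A-\lambda I,\ bB+x_0z^\top,\ \Gamma C,\ x_0),
\]
and define $\theta'_\psi$ with $A'$ in place of $A$. The free and impulse responses of $\theta_\psi$ are $e^{-\lambda t}\Gamma f$ and $e^{-\lambda t}\Gamma(bG+fz^\top)$. By \eqref{agree}, $\Delta_{q-1}(\theta_\psi,\theta'_\psi)=0$ for every $\psi$. It remains to show that
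\[
\Psi(\psi)=\big(K^*(\theta_\psi)-K^*(\theta'_\psi)\big)x_0
\]
does not vanish identically near $\psi_0=(0,1,0,I)$. Suppose that it does.

The function $\Psi$ is analytic on the open set where both plants are stabilizable and have detectable cost. This set contains the ray $\{(\lambda,1,0,I):\lambda\ge0\}$. It also contains a half-space $\{\lambda>\lambda_0\}$ on which $A-\lambda I$ and $A'-\lambda I$ are Hurwitz. The ray meets the half-space, so $\Psi=0$ on the half-space by analytic continuation.

\emph{Step 3: contradiction.} In the half-space, replace $(b,z)$ by $(\epsilon b,\epsilon z)$, divide $R\Psi$ by $\epsilon$, and let $\epsilon\to0$. The Riccati solutions tend to the observability Gramians with weight $\Gamma^\top Q\Gamma$. Hence
\[
\int_0^\infty e^{-2\lambda t}\Big[(bG+fz^\top)^\top\Gamma^\top Q\Gamma f-(bG'+f'z^\top)^\top\Gamma^\top Q\Gamma f'\Big]dt=0\qquad(\lambda>\lambda_0).
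\]
By uniqueness of Laplace transforms, the bracket vanishes for all $t,b,z,\Gamma$. Since $Q\ne0$, we can arrange $\Gamma^\top Q\Gamma=\mu^\top\mu$ for any row vector $\mu$. Varying $b$ and $z$ separately gives
\[
(\mu f)^2=(\mu f')^2,\qquad(\mu f)\,\mu G=(\mu f')\,\mu G' .
\]

Because $x_0\ne0$ and $\mathcal O_\ell$ is injective, $f$ has a nonzero Taylor coefficient of order at most $\ell-1$. By \eqref{agree}, $f'$ shares it. Take any $\mu$ that does not annihilate this coefficient. The analytic functions $\mu f$ and $\mu f'$ have equal squares and a common nonzero coefficient, so they are equal and not identically zero. Then $\mu G=\mu G'$ too. Such $\mu$ are dense, so $(f,G)=(f',G')$. This contradicts \eqref{agree}.
\end{proof}

\begin{theorem}[Sharp local minimax rate]\label{t3}
Let $n\ge2$, let $\theta^\circ\in\mathcal P_n$ have nonzero initial state, and let $q=\ell(\theta^\circ)+\kappa(\theta^\circ)$. For every sufficiently small closed ball $\Theta$ of positive radius centered at $\theta^\circ$, there are $\underline c,\bar c,\delta_0>0$ such that, whenever $0<\delta_w+\delta_d\le\delta_0$,
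\[
\underline c\,h_*\le\inf_\pi\sup_{\theta\in\Theta}\mathcal E(\pi,\theta)\le\sup_{\theta\in\Theta}\mathcal E(\hat\pi,\theta)\le\bar c\,h_*,
\qquad h_*=\delta_w^{2/(2q+1)}+\delta_d^{2/(2q-1)} .
\]
The controller $\hat\pi$ does not depend on $\theta^\circ$, $\Theta$ or $q$.
\end{theorem}

\begin{proof}
The upper bound is Theorem \ref{t2}. For the lower bound, take $\theta=(A,B,C,x_0)$ and $\theta'=(A',B,C,x_0)$ in $\Theta$ from Lemma \ref{l5}. Denote their Riccati solutions and gains by $P,K$ and $P',K'$. Let $h=c_3h_*\le1$, where the small constant $c_3$ is chosen below. The implicit constants in this proof depend on neither $c_3$ nor the controller.

Fix a controller $\pi$. If $\mathcal E(\pi,\theta)\ge h$, there is nothing to prove, so assume the opposite. Run $\pi$ on $\theta$ without noise, obtaining $u$ and $x$. The cost after time $h$ is at least $x_h^\top Px_h$, so \eqref{sq} gives
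\[
\int_0^h\|u+Kx\|_R^2\le\mathcal E(\pi,\theta)<h .
\]
From $\dot x=(A-BK)x+B(u+Kx)$ we get $x_t=x_0+O(h)$ on $[0,h]$, and then $\|u\|_{L_1(0,h)}\lesssim h$.

Let $x'$ be the noise-free state of $\theta'$ under the same input, so that $x'_t=x_0+O(h)$. Put $D=Cx-Cx'$. The free responses of the two plants differ by $O(t^q)$. Their impulse responses differ by $O(t^{q-1})$, and agree at $t=0$. All these responses are analytic. Hence
\[
D_0=0,\qquad D_t=O(h^q),\qquad\dot D_t=O(h^{q-1})\qquad(0\le t\le h).
\]

We now hide $D$ by a noise that acts on $\theta'$ and is supported on $[0,h]$. One of the two terms of $h_*$ is at least $h_*/2$.
\begin{itemize}
\item If it is the first, take $w=D$ and $d=0$. Then $\|w\|_{L_2}\lesssim h^{q+1/2}\le(2c_3)^{q+1/2}\delta_w$. The state of $\theta'$ is $x''=x'$.
\item If it is the second, take $w=0$ and $d=C^\dagger\dot D-A'C^\dagger D$. Then $\|d\|_{L_2}\lesssim h^{q-1/2}\le(2c_3)^{q-1/2}\delta_d$. The state of $\theta'$ is $x''=x'+C^\dagger D$, and $Cx''=Cx$ because $D_t\in\operatorname{im}C$.
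\end{itemize}
For small $c_3$ the noise is admissible. In both cases, $\theta'$ driven by $u$ has measured output $Cx$ on $[0,h]$. By causality and uniqueness of the closed loop, $\pi$ applies this same $u$ to $\theta'$ on $[0,h]$.

We have $x''_t=x_0+O(h)$ and $\int_0^h|x''^\top P'd|\lesssim h^q\le h^2$. There is no disturbance after time $h$. Applying \eqref{sq} to both plants gives
\begin{align*}
\mathcal E(\pi,\theta)+\mathcal E(\pi,\theta')
&\ge\int_0^h\big(\|u+Kx\|_R^2+\|u+K'x''\|_R^2\big)-O(h^2)\\
&\ge\frac12\int_0^h\|Kx-K'x''\|_R^2-O(h^2)
\ge\frac h2\,\|(K-K')x_0\|_R^2-O(h^2).
\end{align*}
Since $(K-K')x_0\ne0$, one of the two excess costs is at least a fixed multiple of $h$ for small $\delta$.
\end{proof}

\section{Further Discussion}

\textbf{Meaning of the rate.} The number $h_*$ is the time needed for a discrepancy of order $t^q$ to emerge from the noise. Until then no controller can tell the two plants of Lemma \ref{l5} apart at low cost, and it pays a fixed amount per unit time on one of them. Algorithm \ref{alg} shows that all later learning can be done at the same order of cost. The two plants share $B$, $C$ and $x_0$, so revealing these to the controller would not improve the worst-case rate.

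\textbf{Generic indices.} Counting rows and nonzero columns gives $\ell\ge\lceil n/p\rceil$ and $\kappa\ge\lceil(n-1)/(m+1)\rceil$. Equality in the second bound is attained by a nilpotent $A$ whose chains start at $x_0$ and at the columns of $B$, and dually for the first. The rank conditions are polynomial, so outside a proper algebraic set
\[
q=\lceil n/p\rceil+\lceil(n-1)/(m+1)\rceil .
\]
Theorem \ref{t3} also holds on the exceptional set, with the larger $q$ found there.

\textbf{Exact data.} If $\delta=0$, Theorem \ref{t1}(a) applies to the input $\omega(t/\tau)$ for every $\tau>0$. The feedback is exactly optimal from $\tau$ on, and the total excess cost is $O(\tau)$ by \eqref{sq}. So $m$ input steps suffice as piecewise constant excitation.

\textbf{Restrictions.} Theorems \ref{t2} and \ref{t3} assume a known order $n\ge2$ and known bounds on the noise energy. Their constants are local and are not explicit. Computation is treated as exact and instantaneous. The filter used during learning has $(m+p+1)N$ states; it is the iterations and the final observer that have dimension $n$. The reduced model is a realization of the plant, and we do not claim to avoid identification.

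\section{Examples}
These examples evaluate the theorems and involve no simulation.

\subsection{Single Output Problem}
For a minimal plant with $m=p=1$ we have $\ell=n$. Almost every initial state gives $\kappa=\lceil(n-1)/2\rceil$, whereas $x_0=B$ gives $\kappa=n-1$. For $n=3$, the rate is thus $\delta_w^{2/9}+\delta_d^{2/7}$ around almost every initial state, and $\delta_w^{2/11}+\delta_d^{2/9}$ around $x_0=B$. In the latter case the free response only repeats the impulse response.

\subsection{Multiple Output Problem}
Take the first plant of \cite[Section 6.2]{X}, with $n=4$ and $m=p=2$. The rows of $C$ span the first two coordinates, and the upper right $2\times2$ block of $A$ has determinant about $0.123$. Hence $\ell=2$. The polynomial $\det[x_0,Ax_0,B]$ is about $-3.60$ at the first unit vector, so $\kappa=1$ for almost every $x_0$. The rate is then $\delta_w^{2/7}+\delta_d^{2/5}$.

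The substitute state has dimension $4$, compared with $16$ in \cite{X} and $12$ in \cite{C1,C2}. The cost matrix has $10$ unknown entries, compared with $136$ and $78$. With $N=2$, PE of order $6$ suffices in place of $8$.

\section{Conclusion}
A regularized fit followed by a Hankel projection turns the filter of \cite{X} into a minimal substitute state that tolerates small noise. Used on doubling windows, it gives a controller whose total excess cost has the optimal local order $\delta_w^{2/(2q+1)}+\delta_d^{2/(2q-1)}$, at every plant in $\mathcal P_n$ with $n\ge2$ and nonzero initial state. It remains open whether the same rates can be attained when the order is unknown, and what the leading constants are.

\end{document}
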